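# The Memory Cost of Kernel-Based Online Learning: Matching Bounds for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel learners are usually made scalable by capping their number of support vectors. We study the question behind this practice: how many bits must a learner of any form retain in order to reach average regret $\varepsilon$? We answer it for every bounded kernel, up to a polylogarithmic factor, in terms of one function $N(\cdot)$ defined by the Kolmogorov widths of the kernel. For the square and logistic losses, the answer is $N(\varepsilon^{1/2})$ when the data are fixed in advance, $N(\varepsilon^{3/4})$ when they may depend on past predictions, and $N(\varepsilon)$ when a label may also depend on the current prediction. For the absolute loss it is $N(\varepsilon)$ in all three cases. In particular, with the Gaussian kernel on $\mathbb R^d$ and the square or logistic loss, regret $\tilde O(\sqrt T)$ takes about $T^{1/2}$, $T^{3/4}$ and $T$ bits, respectively. One gradient descent algorithm, which stores no support vectors, attains all the upper bounds. The lower bounds hold for arbitrary randomized learners.

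## 1. Introduction

An online kernel learner competes with the functions of norm at most $U$ in a reproducing kernel Hilbert space (RKHS). Gradient descent does so with regret $O(U\sqrt T)$ over $T$ rounds, but it may have to remember every example. The purpose of budget learning is to find out how much of this memory is needed.

Most known algorithms keep at most $B$ examples. Crammer et al. (2003) discard examples by a heuristic rule. The Forgetron (Dekel et al., 2005), the Randomized Budget Perceptron (Cavallanti et al., 2007) and the Projectron (Orabona et al., 2008) have mistake bounds. Zhao et al. (2012), our starting point, turned to regret and gave the bound $O(UT/\sqrt B)$ for their bounded online gradient descent. Li & Liao (2022; 2024) give lower bounds for learners whose memory is a buffer of examples, and Cesa-Bianchi et al. (2015) bound the number of kernel evaluations. These lower bounds do not constrain a learner that encodes the past in another way.

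Other algorithms approximate the kernel. Random features (Rahimi & Recht, 2007; Lu et al., 2016) need no stored examples, but their dimension-free analyses assume that the data do not depend on the features. This assumption can fail as soon as the environment sees a prediction. Second-order Nyström methods (Calandriello et al., 2017; Jézéquel et al., 2019) obtain fast rates under eigenvalue decay, at a cost quadratic in the dictionary size.

In this paper we measure memory in bits and determine how much is needed, kernel by kernel. Let $N(a)$ be, roughly, the number of points on which a competitor can take arbitrary values $\pm a$. Average regret $\varepsilon$ then costs $N(\varepsilon^r)$ bits, up to a factor $O(\ln^{5/2}(2U/\varepsilon))$, with $r$ as in Table 1.

Table 1. The exponent $r$ in the memory cost $N(\varepsilon^r)$.

| Loss | Oblivious adversary | Adaptive adversary | Reactive adversary |
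|---|---|---|---|
| square, logistic | $1/2$ | $3/4$ | $1$ |
| absolute | $1$ | $1$ | $1$ |
| hinge | $1$ (upper bound only) | $1$ (upper bound only) | $1$ |

Two consequences follow. First, over long horizons, the regret $O(UT/\sqrt B)$ obtained with $B$ support vectors can be obtained with $O(B\ln^{5/2}B)$ *bits*, in any input dimension and against the strongest of these adversaries. Second, smooth losses permit polynomially less memory, and the saving depends on what the adversary sees.

The closest results concern prediction with $n$ experts (Srinivas et al., 2022; Peng & Zhang, 2023). There, Peng & Rubinstein (2023) showed that adaptivity raises the memory needed for sublinear regret from polylogarithmic to about $\sqrt n$. Our adaptive lower bound shares their theme of punishing a learner for using what it remembers. Our algorithm hides its randomness by adding noise, an idea from adaptive data analysis (Dwork et al., 2015) and robust streaming (Hassidim et al., 2020). Using that idea to approximate each prediction of gradient descent would take about $(U/\varepsilon)^3$ numbers. We need fewer because we never approximate those predictions.

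The oblivious bounds and the reactive lower bound use familiar arguments: random projection (Arriaga & Vempala, 2006), shattering (Kearns & Schapire, 1994) and counting bits, as in quantized estimation (Zhu & Lafferty, 2018). The main contributions are the upper bounds against the two stronger adversaries, the lower bound with exponent $3/4$, and the fact that the bounds meet for every kernel.

Section 2 gives the setting, the main theorem and the algorithm. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Algorithms and Analysis

Let $\kappa$ be a kernel on a set $\mathcal X$ with $\kappa(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\phi(x)=\kappa(x,\cdot)$ and fix $U\ge1$. In round $t$ the learner receives $x_t$, predicts $\hat y_t\in\mathbb R$, and receives $y_t$. Its regret is

$$R_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{\|f\|\le U}\sum_{t=1}^T\ell(f(x_t),y_t).$$

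The square loss $(z-y)^2$ and the absolute loss $|z-y|$ have labels in $[-1,1]$. The logistic loss $\ln(1+e^{-yz})$ and the hinge loss $(1-yz)_+$ have labels in $\{\pm1\}$. We write $\mathrm{clip}$ for projection onto $[-1,1]$. All maps are assumed measurable.

An *$M$-bit learner* carries a state $S_t\in\{0,1\}^M$ between rounds. Its prediction is any function of $t$, $S_t$, $x_t$ and a private read-only random seed. Its next state is any function of these and $y_t$. The seed is not charged to memory. This strengthens the lower bounds, and Theorem 3 removes the allowance from the upper bounds on finite domains.

The adversary knows the learner's program, but sees neither its seed nor its state.

- An *oblivious* adversary fixes the whole sequence in advance.
- An *adaptive* adversary chooses $(x_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$.
- A *reactive* adversary may, in addition, see $\hat y_t$ before choosing $y_t$.

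Given a loss and a type of adversary, let $M^*(\varepsilon)$ be the least $M$ such that, for all large $T$, some $M$-bit learner guarantees $\mathrm E R_T\le\varepsilon T$. Define

$$\rho_m=\inf_{\dim V\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),V),\qquad N(a)=\min\{m\ge1:\ U\rho_m\le a\sqrt m\},$$

where $V$ ranges over subspaces of $\mathcal H$. The widths $\rho_m$ are nonincreasing and at most $1$. Hence, for every integer $\lambda\ge1$,

$$N(a)\le\lceil U^2/a^2\rceil,\qquad N(a)\le N(a/\lambda)\le\lambda^2N(a).\tag{1}$$

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for every kernel as above, every $U\ge1$ and every $0<\varepsilon\le\varepsilon_0$,*

$$c\,N(\varepsilon^r)-1\ \le\ M^*(\varepsilon)\ \le\ C\,N(\varepsilon^r)\ln^{5/2}(2U/\varepsilon)$$

*in the cases listed in Table 1. The learner in the upper bound has $\mathrm ER_T\le\varepsilon T$ for all $T\ge C(U/\varepsilon)^2\ln(2U/\varepsilon)$.*

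We prove the upper bound first. Fix $0<\varepsilon\le1/2$ and put $L=\ln(2U/\varepsilon)>1$.

The basic step is projected gradient descent (Zinkevich, 2003) on a grid. For $w$ in the ball of radius $R$ in $\mathbb R^m$, define $\mathrm{Step}_R(w,c)$ as follows: project $w-\varepsilon c$ onto the ball, then round each coordinate toward zero to a multiple of $\varepsilon^2/(4R\sqrt m)$. Each coordinate takes at most $1+8R^2\sqrt m/\varepsilon^2$ values.

**Lemma 1.** *Let $w_1=0$ and $w_{t+1}=\mathrm{Step}_R(w_t,c_t)$, where $\|c_t\|\le1$. For all $\|u\|\le R$,*

$$\sum_{t=1}^n\langle c_t,w_t-u\rangle\le\frac{R^2}{2\varepsilon}+\varepsilon n .$$

*Proof.* Rounding stays in the ball and moves a point by at most $\varepsilon^2/(4R)$. It therefore increases the squared distance to $u$ by at most $\varepsilon^2$. Thus
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\varepsilon\langle c_t,w_t-u\rangle+2\varepsilon^2.$$
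Sum over $t$. □

Now fix a finite-dimensional subspace $V$, and write $f=f_V+f_\perp$ for the orthogonal decomposition. Let $\rho\in(0,1]$ satisfy $\|\phi_\perp(x)\|\le\rho$ for all $x$. We learn $f_V$ directly, and we represent $f_\perp$ by bounded random functions, called *probes*. Put

$$A=\max\{\varepsilon,\ U\rho\sqrt{\pi L}\}.$$

**Lemma 2.** *There are a random function $\psi:\mathcal X\to[-1,1]$ and, for each $\|f\|\le U$, a random variable $\alpha_f$ on the same probability space, such that*

$$|\alpha_f|\le A,\qquad\big|\mathrm E[\alpha_f\psi(x)]-f_\perp(x)\big|\le\varepsilon\quad\text{for all }x.\tag{2}$$

*The error can be taken to be at most $\varepsilon/2$.*

*Proof.* Let $W$ be a jointly measurable centered Gaussian process on $\mathcal H$ with $\mathrm E[W(f)W(g)]=\langle f,g\rangle$. Set

$$\psi(x)=\mathrm{clip}\Big(\frac{W(\phi_\perp(x))}{\rho\sqrt{2L}}\Big),\qquad\alpha_f=\rho\sqrt{\pi L}\,\|f_\perp\|\operatorname{sgn}W(f_\perp).$$

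For a unit vector $u$ we have $\mathrm E[\operatorname{sgn}(W(u))W(g)]=\sqrt{2/\pi}\,\langle u,g\rangle$. So without clipping, the expectation in (2) equals $f_\perp(x)$. With $Z$ standard normal, clipping changes it by at most

$$U\rho\sqrt{\pi/2}\ \mathrm E\big[|Z|\,1\{|Z|>\sqrt{2L}\}\big]=U\rho e^{-L}\le\varepsilon/2.\qquad\square$$

Algorithm 1 learns one scalar weight per probe and averages the results. It adds noise to its prediction, and replaces the probes after each *block* of $k$ rounds. Its parameters are

$$k=\Big\lceil\frac{16A^2}{\varepsilon^2}\Big\rceil,\qquad s=\Big\lceil\frac{66A^2\sqrt L}{\varepsilon^{2r}}\Big\rceil,\qquad\sigma=\begin{cases}0&r=1/2,\\ \sqrt\varepsilon&r=3/4,\\ \varepsilon&r=1.\end{cases}$$

---

**Algorithm 1** Online gradient descent on hidden probes

**Input:** $U,\varepsilon,r,V,\rho$. **Initialize** $w=0\in V$.

**For** $t=1,2,\dots,T$:

1. If $t\equiv1\pmod k$, draw fresh independent probes $\psi_1,\dots,\psi_s$ and set $v_1=\dots=v_s=0$.
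2. Receive $x_t$ and compute $z_t=w(x_t)+\frac1s\sum_iv_i\psi_i(x_t)$.
3. Predict $\hat y_t=z_t+\sigma\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,1)$.
4. Receive $y_t$ and let $g_t=\ell'(\hat y_t,y_t)$, for a fixed choice of subgradient.
5. Update $w\leftarrow\mathrm{Step}_U(w,g_t\phi_V(x_t))$, and $v_i\leftarrow\mathrm{Step}_{4A}(v_i,g_t\psi_i(x_t))$ for each $i$.

---

The gradient is taken at the noisy prediction. As a result, each weight $v_i$ depends only on its own probe and on the public history. We call a loss *smooth* if its derivative in $z$ is $1$-Lipschitz.

**Theorem 2.** *Let $\ell$ be convex and $1$-Lipschitz in $z$, and let the probes satisfy (2). Algorithm 1 has*

$$\mathrm ER_T\le9\varepsilon T+400\,U^2L/\varepsilon$$

*in each of the following cases:*

*(a) $r=1/2$, the loss is smooth, and the adversary is oblivious;*

*(b) $r=3/4$, the loss is smooth, and the adversary is adaptive;*

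*(c) $r=1$, and the adversary is reactive.*

*For a suitable $V$, it uses $O(N(\varepsilon^r)L^{5/2})$ bits.*

*Proof.* Let $w_t$ and $v_{t,i}$ be the weights used in round $t$. By Lemma 1, for all $\|f\|\le U$,

$$\sum_{t=1}^Tg_t\big(w_t(x_t)-f_V(x_t)\big)\le\frac{U^2}{2\varepsilon}+\varepsilon T.\tag{3}$$

Likewise, for each block $I$, each $i$ and all $|u|\le4A$,

$$\sum_{t\in I}g_t(v_{t,i}-u)\psi_i(x_t)\le\frac{8A^2}{\varepsilon}+\varepsilon k\le\frac32\varepsilon k.\tag{4}$$

Both inequalities hold on every sample path. There are at most $T/k+1$ blocks. Since $\varepsilon\le A\le U\sqrt{\pi L}$, we also have

$$k\le17A^2/\varepsilon^2\le54\,U^2L/\varepsilon^2.\tag{5}$$

**Case 1: oblivious adversary.** Fix the sequence and $f$. Within a block, let $\alpha_{f,i}$ be the coefficient that accompanies $\psi_i$, and put
$$F_t=f_V(x_t)+\frac1s\sum_i\alpha_{f,i}\psi_i(x_t).$$
Convexity, (3) and (4) give

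$$\sum_t\big(\ell(\hat y_t,y_t)-\ell(F_t,y_t)\big)\le\frac{U^2}{2\varepsilon}+\varepsilon T+\frac32\varepsilon(T+k).$$

By (2), $|\mathrm EF_t-f(x_t)|\le\varepsilon$ and $\operatorname{Var}F_t\le A^2/s\le\varepsilon$. Smoothness and the Lipschitz property then give
$$\mathrm E\,\ell(F_t,y_t)\le\ell(\mathrm EF_t,y_t)+\varepsilon/2\le\ell(f(x_t),y_t)+3\varepsilon/2.$$
Together with (5), this proves (a).

**Case 2: adaptive or reactive adversary.** For a block $I$, define

$$\Psi=\sup_{\|f\|\le U}\Big|\sum_{t\in I}g_tf_\perp(x_t)\Big|,\qquad\Gamma_i=\sum_{t\in I}g_t\psi_i(x_t).$$

Then $\Psi\le Ak$ and $|\Gamma_i|\le k$. Use convexity at $\hat y_t$, then (3), then (4) with $u=-4A\operatorname{sgn}\Gamma_i$. This yields

$$R_T\le\frac{U^2}{2\varepsilon}+\varepsilon T+\sigma\sum_tg_t\xi_t+\sum_{\text{blocks}}\Big(\frac32\varepsilon k+\Psi-\frac{4A}s\sum_i|\Gamma_i|\Big).\tag{6}$$

The noise costs at most $\varepsilon$ per round in expectation. In case (c) this follows from $|g_t|\le1$. In case (b), $\xi_t$ is independent of $(z_t,y_t)$, so

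$$\sigma\,\mathrm E[g_t\xi_t]=\sigma\,\mathrm E\big[\big(\ell'(z_t+\sigma\xi_t,y_t)-\ell'(z_t,y_t)\big)\xi_t\big]\le\sigma^2=\varepsilon.$$

It remains to prove, for each block and each $i$, that

$$\mathrm E\Psi\le4A\,\mathrm E|\Gamma_i|+5\varepsilon k.\tag{7}$$

Condition on all earlier blocks, on the adversary's coins, and on the probes other than $\psi_i$. Let $\tau=(\hat y_t)_{t\in I}$. Then $x_t$ is a function of $\tau_{<t}$, while $y_t$ and $g_t$ are functions of $\tau_{\le t}$. Write
$$z_t=z_t'+\Delta_t,\qquad\Delta_t=v_{t,i}\psi_i(x_t)/s.$$
Here $z_t'$ is a function of $\tau_{<t}$ alone. The term $\Delta_t$ is a function of $(\psi_i,\tau_{<t})$, and $|\Delta_t|\le4A/s$.

Let $P$ be the law of $(\psi_i,\tau)$. Let $P'$ be the law obtained when each $\hat y_t$ is instead drawn from $\mathcal N(z'_t,\sigma^2)$. Under $P'$, the probe $\psi_i$ is independent of $\tau$. Applying (2) for each fixed $\tau$ therefore gives

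$$\mathrm E_{P'}\Psi\le A\,\mathrm E_{P'}|\Gamma_i|+\varepsilon k.\tag{8}$$

The log-likelihood ratio is

$$\Lambda=\ln\frac{dP}{dP'}=\sum_{t\in I}\Big(\frac{\Delta_t(\hat y_t-z_t')}{\sigma^2}-\frac{\Delta_t^2}{2\sigma^2}\Big).$$

Under either law, $\Lambda=\sum_t(\Delta_t/\sigma)\zeta_t\pm\frac12\sum_t\Delta_t^2/\sigma^2$, where $\zeta_t$ is standard normal given $(\psi_i,\tau_{<t})$. Since $\varepsilon\sigma=\varepsilon^{2r}$, (5) and the choice of $s$ give

$$\sum_{t\in I}\frac{\Delta_t^2}{\sigma^2}\le\frac{16A^2k}{s^2\sigma^2}\le\frac{272}{66^2L}\le\frac1{16L}.$$

The martingale part of $\Lambda$ is thus sub-Gaussian with variance proxy $1/(16L)$. It exceeds $1/2$ in absolute value with probability at most $\delta=2e^{-2L}$. Hence, under either law, $|\Lambda|\le\frac12+\frac1{32}<\ln2$ except with probability $\delta$. For every function $0\le F\le F_{\max}$, it follows that

$$\mathrm E_PF\le2\,\mathrm E_{P'}F+\delta F_{\max},\qquad\mathrm E_{P'}F\le2\,\mathrm E_PF+\delta F_{\max}.$$

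Moreover, $\delta A\le\varepsilon e^{-L}\sqrt{\pi L}\le\varepsilon$. Combining these facts with (8),

$$\mathrm E_P\Psi\le2\,\mathrm E_{P'}\Psi+\varepsilon k\le2A\,\mathrm E_{P'}|\Gamma_i|+3\varepsilon k\le4A\,\mathrm E_P|\Gamma_i|+5\varepsilon k.$$

This is (7). Substituting it in (6) gives $\mathrm ER_T\le U^2/(2\varepsilon)+2\varepsilon T+7\varepsilon(T+k)$, and (5) completes (b) and (c).

**Memory.** Let $m=N(\varepsilon^r)$. By the definition of $N$, there is a subspace $V$ with $\dim V\le m$ for which we may take $\rho=\min\{1,2\varepsilon^r\sqrt m/U\}$. Then $A^2=O(\varepsilon^{2r}mL)$, so $s=O(mL^{3/2})$. By (1), $m\le2U^2/\varepsilon^2$. Each of the at most $m+s$ stored coordinates therefore takes $O(L)$ bits. □

Theorem 2 also covers the square loss, with the regret multiplied by $4$. Let $\tilde\ell$ equal $(z-y)^2$ for $|z|\le1$, and continue it along its tangents outside this interval. Then $\tilde\ell/4$ is convex, $1$-Lipschitz and smooth, and
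$$(\mathrm{clip}(z)-y)^2\le\tilde\ell(z,y)\le(z-y)^2.$$
We run the algorithm on $\tilde\ell/4$ and output $\mathrm{clip}(\hat y_t)$.

The next theorem shows that the free seed hides almost no memory. It follows the sampling argument of Newman (1991), with a Perceptron-type cover as in Zhang (2002).

**Theorem 3.** *If $\mathcal X$ is finite, the regret bounds of Theorem 2 are attained by a learner that has no read-only seed, uses only fresh coins, and keeps*
$$O\big(N(\varepsilon^r)L^{3/2}(L+\ln\ln(3|\mathcal X|))\big)$$
*bits in total.*

*Proof.* Given $\|f\|\le U$, start from $h=0$. While some $x$ has $|f_\perp(x)-h(x)|>\varepsilon/8$, add $\pm(\varepsilon/8)\phi_\perp(x)$ to $h$, with the sign of that difference. Each step lowers $\|f_\perp-h\|^2$ by at least $\varepsilon^2/64$. So the procedure has at most $(2|\mathcal X|+1)^{64U^2/\varepsilon^2}$ possible outputs. Choose one representative $f$ for each output. Every $f_\perp$ is then uniformly within $\varepsilon/4$ of its representative's orthogonal part.

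Draw $K$ independent samples from the construction of Lemma 2. By Hoeffding's inequality and a union bound, for some $K=O(A^2U^2\varepsilon^{-4}\ln(2|\mathcal X|))$ there is a draw in which the average of $\alpha_f\psi(x)$ is within $\varepsilon/4$ of its mean, for all representatives $f$ and all $x$. Fix this list as part of the program, and give each $f$ the coefficients of its representative.

A uniform element of the list satisfies (2), with error $\varepsilon/2+\varepsilon/4+\varepsilon/4$. The learner stores its weights, the $s$ indices of its probes, and $t\bmod k$. □

**Remark.** For inputs of $d$ coordinates with $b$ bits each, the dependence on the input size is only $\ln(db)$. A single support vector takes $db$ bits.

**Running Time.** The probes can be made explicit when $\kappa(x,x')=\mathrm E[\chi(x,\omega)\chi(x',\omega)]$ with $|\chi|\le\sqrt2$, as for the Gaussian kernel (Rahimi & Recht, 2007). Take $V=\{0\}$, $\rho=1$ and $J=\lceil(U/\varepsilon)^4\rceil$. Replace $W(\phi(x))$ by $(2J)^{-1/2}\sum_{j\le J}Z_j\chi(x,\omega_j)$, with independent features $\omega_j$ and standard normals $Z_j$ read from the seed.

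To check (2), write $f=\mathrm E[c(\omega)\chi(\cdot,\omega)]$ with $\mathrm Ec^2\le U^2$. Setting $c$ to zero where $|c|>U^2/\varepsilon$ changes $f$ pointwise by at most $\sqrt2\varepsilon$. Let $\hat f=J^{-1}\sum_jc(\omega_j)\chi(\cdot,\omega_j)$. By Chebyshev's inequality, $\hat f$ has norm at most $2U$ for the kernel $(2J)^{-1}\sum_j\chi(\cdot,\omega_j)\chi(\cdot,\omega_j)$, except with probability $\varepsilon^2/U^2$. By Cauchy–Schwarz, discarding that event changes $\mathrm E\hat f(x)$ by at most $\sqrt2\varepsilon$.

Applying Lemma 2 to $\hat f/2$, given the $\omega_j$, now yields (2) with $2A$ and $4\varepsilon$. After doubling $A$, only the constants in the regret bound change, and a round costs $\mathrm{poly}(U/\varepsilon)$ feature evaluations.

## 3. Lower Bounds

In this section we show that no learner can use much less memory than Algorithm 1. Each adversary below is randomized and does not depend on the learner's program. We may therefore fix the seed and treat the learner as deterministic. Information is measured in nats.

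### 3.1. Hard Instances

**Lemma 3.** *If $1\le D<N(2a)$, there are points $p_1,\dots,p_D\in\mathcal X$ and a set $\Theta\subseteq\{\pm1\}^D$ with $|\Theta|\ge2^{D-1}$, such that each $\theta\in\Theta$ has a function $f_\theta$ with $\|f_\theta\|\le U$ and $f_\theta(p_i)=a\theta_i$ for all $i$.*

*Proof.* By assumption, $U\rho_D>2a\sqrt D$. In particular, some $D$ points have a nonsingular Gram matrix. Choose $D$ points whose Gram matrix $G$ has determinant at least half the supremum over all choices.

Let $d_i$ be the distance from $\phi(p_i)$ to the span of the other $D-1$ feature vectors. Replacing $p_i$ by a point at distance $d$ from that span multiplies $\det G$ by $d^2/d_i^2$. Hence $d_i^2\ge\rho_D^2/2$, and $(G^{-1})_{ii}=d_i^{-2}\le2/\rho_D^2$.

For uniform $\theta\in\{\pm1\}^D$, the minimum-norm interpolant of $a\theta$ has expected squared norm
$$a^2\operatorname{tr}G^{-1}\le2a^2D/\rho_D^2<U^2/2.$$
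Markov's inequality finishes the proof. □

**Lemma 4.** *If $\theta$ is uniform on $\Theta$, then for every random variable $Z$,*

$$\frac1D\sum_{i=1}^D\mathrm E\big[\mathrm E[\theta_i\mid Z]^2\big]\le\frac{2\,(I(\theta;Z)+\ln2)}D.$$

*Proof.* A sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. By subadditivity,
$$(D-1)\ln2-I(\theta;Z)\le H(\theta\mid Z)\le D\ln2-\tfrac12\sum_i\mathrm E\big[\mathrm E[\theta_i\mid Z]^2\big].\qquad\square$$

For the square and logistic losses, there are constants $\ell_0$ and $c_1\ge1/2$, and a function $q$, such that

$$\ell_0-2y\,q(z)+q(z)^2\ \le\ \ell(z,y)\ \le\ \ell_0-c_1yz+z^2\qquad(y=\pm1,\ z\in\mathbb R).\tag{9}$$

For the square loss take $\ell_0=1$, $c_1=2$ and $q=\mathrm{clip}$. For the logistic loss take $\ell_0=\ln2$, $c_1=1/2$ and $q(z)=\frac12\tanh(z/2)$. In that case $\ell=\ln2-\ln(1+2yq)$, so the left inequality follows from $\ln(1+u)\le u-u^2/4$ on $(-1,1]$. The right inequality follows from $\ell''\le1/4$.

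We call $\ell_0-\ell(z,y)$ the *gain* of the prediction $z$.

**Theorem 4.** *Let $0<a\le2^{-11}$ and $D=45(M+1)$, and suppose $D<N(2a)$. Every $M$-bit learner can be forced to have*

*(a) $\mathrm ER_T\ge a^2T/2$ by an oblivious adversary, for the square and logistic losses;*

*(b) $\mathrm ER_T\ge a^{4/3}T/128-Da^{2/3}/64$ by an adaptive adversary, for the same losses;*

*(c) $\mathrm ER_T\ge aT/5$ by a reactive adversary for the square, logistic and hinge losses, and by an oblivious adversary for the absolute loss.*

In every case the adversary draws $\theta$ uniformly from $\Theta$, and the competitor is $f_\theta$. The inputs are $x_t=p_{i_t}$, with $i_t$ fresh and uniform on $\{1,\dots,D\}$. Only the labels differ between the cases.

### 3.2. Oblivious and Reactive Adversaries

Whatever the labels are, $I(\theta;S_t)\le M\ln2$. Put $\mu_t=\mathrm E[\theta_{i_t}\mid S_t,i_t]$. Lemma 4 gives

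$$\mathrm E\mu_t^2\le\frac{2\ln2}{45}<\frac1{32}.\tag{10}$$

*Proof of Theorem 4(a).* Draw $y_t\in\{\pm1\}$ with mean $4a\theta_{i_t}$, using fresh coins. By (9), the competitor's expected gain is at least $2a^2-a^2=a^2$ per round. With $q_t=q(\hat y_t)$, the learner's expected gain is at most
$$\mathrm E[8a\mu_tq_t-q_t^2]\le16a^2\,\mathrm E\mu_t^2\le a^2/2.\qquad\square$$

*Proof of Theorem 4(c).* Let $\bar y_t$ be the projection of $\hat y_t$ onto $[-a,a]$. Then $|\hat y_t-a\theta_{i_t}|\ge a-\theta_{i_t}\bar y_t$. By (10),
$$\mathrm E|\hat y_t-f_\theta(x_t)|\ge a(1-\mathrm E|\mu_t|)\ge a/2.$$

For the absolute loss, take $y_t=f_\theta(x_t)$. For the other losses, take $y_t=\operatorname{sgn}(f_\theta(x_t)-\hat y_t)$, with ties going to $+1$. On labels $\pm1$, each of these losses is a convex function of $yz$ with slope at most $-2/5$ on $[-a,a]$. The regret in round $t$ is therefore at least $\frac25|\hat y_t-f_\theta(x_t)|$. □

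### 3.3. Adaptive Adversaries

The adaptive adversary uses a label bias $b$ much larger than $a$, so the competitor gains about $ab$ per round. A learner could profit from this bias on the few points whose signs it knows. The adversary prevents this by accumulating the learner's predictions at each point and subtracting them from the bias there.

Learning one sign takes about $b^{-2}$ visits, and using it then earns only $b^2$ in total. So the learner gains about $b^4$ per round, which suggests taking $b$ of order $a^{1/3}$.

*Proof of Theorem 4(b).* Let $b=a^{1/3}/8$, and divide time into epochs of $n=\lceil D/(64b^2)\rceil$ rounds. The vector $\theta$ is the same in all epochs. At the start of each epoch, set $e_1=\dots=e_D=0$. In round $t$, with $i=i_t$, the adversary does the following:

1. It draws $y_t\in\{\pm1\}$ with mean $b\theta_i-e_i$, using fresh coins and without seeing $\hat y_t$.
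2. After the round, it replaces $e_i$ by the projection $e_i'$ of $e_i+q_t$ onto $[-b,b]$, where $q_t=q(\hat y_t)$.

The label mean always lies in $[-2b,2b]$.

**The learner's gain.** By (9), given $\theta$, the past and $i_t=i$, the learner's expected gain is at most

$$2q_t(b\theta_i-e_i)-q_t^2=(b\theta_i-e_i)^2-(b\theta_i-e_i-q_t)^2\le(b\theta_i-e_i)^2-(b\theta_i-e'_i)^2.$$

The inequality holds because $b\theta_i\in[-b,b]$. These terms telescope for each $i$, so the expected gain in an epoch is at most $Db^2$. Over $T$ rounds it is at most

$$(T/n+1)Db^2\le64b^4T+Db^2=\frac{ab}8T+Db^2.\tag{11}$$

**The competitor's gain.** Let $Z_t$ consist of the learner's state at the start of the current epoch and the pairs $(i_u,y_u)$ from the earlier rounds of that epoch. This variable determines all earlier predictions in the epoch, and hence the current vector $e$.

The starting state carries at most $M\ln2$ nats about $\theta$. Each fresh index carries none. Each label has conditional mean at most $2b$ in absolute value, so its relative entropy from a fair sign is at most $4b^2$. It therefore adds at most $4b^2$ nats. By the chain rule,

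$$I(\theta;Z_t)\le M\ln2+4b^2(n-1)\le M\ln2+D/16.$$

Lemma 4 now gives
$$\frac1D\sum_i\mathrm E\big[\mathrm E[\theta_i\mid Z_t]^2\big]\le\frac1{32}+\frac18<\frac14.$$

Since $e$ is a function of $Z_t$ and $|e_i|\le b$, Cauchy–Schwarz yields $\mathrm E[\theta_{i_t}e_{i_t}]\le b/2$. Thus
$$\mathrm E[\theta_{i_t}y_t]=b-\mathrm E[\theta_{i_t}e_{i_t}]\ge b/2.$$

By (9), the competitor's expected gain is at least $ab/4-a^2$ per round. Subtracting (11),

$$\mathrm ER_T\ge\Big(\frac{ab}8-a^2\Big)T-Db^2=\Big(\frac{a^{4/3}}{64}-a^2\Big)T-\frac{Da^{2/3}}{64}.$$

Finally, $a\le2^{-11}$ implies $a^2\le a^{4/3}/128$. □

### 3.4. Matching the Bounds

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $\varepsilon/40$ in place of $\varepsilon$. This allows for the factor $4$ for the square loss, and by (1) it changes $N$ by a constant factor. Case (c) of that theorem also covers the two weaker adversaries.

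For the lower bound, put $a=129\,\varepsilon^r$, which is at most $2^{-11}$ when $\varepsilon_0$ is small. In the relevant part of Theorem 4, the coefficient of $T$ then exceeds $\varepsilon$. The hypothesis $D<N(2a)$ must therefore fail for $M=M^*(\varepsilon)$. By (1),
$$45(M^*(\varepsilon)+1)\ge N(258\,\varepsilon^r)\ge N(\varepsilon^r)/258^2.\qquad\square$$

For example, a Sobolev kernel of order $\nu>d/2$ on $[0,1]^d$ has $\rho_m\asymp m^{1/2-\nu/d}$, so $N(a)\asymp(U/a)^{d/\nu}$. For fixed $U$ and the square or logistic loss, the three memory costs are $\varepsilon^{-d/(2\nu)}$, $\varepsilon^{-3d/(4\nu)}$ and $\varepsilon^{-d/\nu}$, up to logarithms.

For the Gaussian kernel, the bounds determine the optimal regret at every horizon.

**Corollary 1.** *Take a Gaussian kernel on $\mathbb R^d$, $U=1$, and the square or logistic loss. For all $M\ge1$ and $T\ge2$, the optimal expected regret of an $M$-bit learner is, up to factors polylogarithmic in $T$,*

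$$\sqrt T+\frac TM\ \ \text{(oblivious)},\qquad\sqrt T+\frac T{M^{2/3}}\ \ \text{(adaptive)},\qquad\sqrt T+\frac T{\sqrt M}\ \ \text{(reactive)}.$$

*The upper bounds hold for every kernel with $\kappa(x,x)\le1$.*

*Proof.* For the upper bounds, use Theorem 2 and (1) with
$$\varepsilon=\max\big\{T^{-1/2},\ (C\ln^{5/2}(2T)/M)^{1/(2r)}\big\}$$
for a large constant $C$. If this exceeds $1/2$, always predict $0$.

For the Gaussian kernel, $\phi(x)$ has norm $1$ and tends weakly to $0$ as $|x|\to\infty$. Hence $\rho_m=1$ for all $m$, and $N(a)=\lceil a^{-2}\rceil$.

Apply Lemma 3 with $D=T$ and $a=1/(4\sqrt T)$, and show each point once with a fair random label. By (9), the learner's expected gain is at most $0$. With probability at least $1/2$ the label vector lies in $\Theta$, and then a competitor gains at least $T(a/2-a^2)\ge\sqrt T/16$. Otherwise use $f=0$. So $\mathrm ER_T\ge\sqrt T/32$.

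For the terms involving $M$, apply Theorem 4 with $D=45(M+1)$ and $a=2^{-11}/\sqrt D$. Parts (a) and (c) give the claims directly. Part (b) gives $a^{4/3}T/256$ when $T\ge4Da^{-2/3}$. For smaller $T$ we have $a^{4/3}T\le2a\sqrt{DT}\le\sqrt T$, so the bound $\sqrt T/32$ suffices. □

## 4. Conclusions

We determined, for every bounded kernel and up to logarithmic factors, the number of bits needed to reach a given average regret. The kernel enters only through its widths. The loss and the adversary set the scale at which the widths are read. Gradient descent on hidden random probes attains each of these bounds without storing an example.

Three questions remain open. For the hinge loss, our lower bound requires a reactive adversary. Our upper bounds contain a term of order $\sqrt T$, so they do not give the memory needed for the faster rates that curved losses allow under eigenvalue decay. Finally, the algorithm needs random functions drawn from the kernel, and we do not know whether its time per round can be made nearly linear in its memory.
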